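\documentclass{llncs}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand\sem[1]{\llbracket #1\rrbracket}
\newcommand\str{\mathsf{str}}
\newcommand\LK{\ensuremath{\mathsf{LK}_1}}
\newcommand\SLK{\ensuremath{\mathsf{LK}_1^{?\rangle}}}
\newcommand\collapse{\ensuremath{\mathsf{NP}\subseteq\mathsf{P/poly}}}
\newcommand\nocollapse{\ensuremath{\mathsf{NP}\not\subseteq\mathsf{P/poly}}}
\newcommand\F{\mathbb F}

\begin{document}

\title{Optimal branching rates of constraint systems for proof search modulo finite theories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In proof search with meta-variables, a background reasoner closes a branch by returning a stream of constraints. Rouhling et al., who axiomatised such reasoners, observed a trade-off between the length of the streams and the cost of operations on constraints. This paper determines the trade-off for theories of a finite structure, on sequents without universal quantifiers, and for reasoners that run in polynomial time and answer an equation with at most one constraint. Assuming \nocollapse, the least branching rate that their axioms allow is an integral covering number, whatever data-structures are used. Weaker axioms still give soundness and completeness, and they lower the infimum of the rates to exactly the fractional covering number. Over the booleans, the original axioms force rate $w$ on some leaf with $w$ literals, while the weaker ones allow at most three constraints at every leaf. Under similar hypotheses, unification and splitting on literals have optimal worst-case rates for pure first-order logic and linear rational arithmetic, respectively.
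\end{abstract}

\section{Introduction}

Theory reasoning is commonly shared between a foreground reasoner, which decomposes formulae, and a background reasoner, which inspects sets of literals~\cite{Sti,Bec}. When witnesses are left as meta-variables, the background reasoner answers with conditions on them. These are unifiers in free variable tableaux, possibly delivered as a stream~\cite{Gie}, and arithmetic formulae in R\"ummer's calculus~\cite{Rum}. Rouhling, Farooque, Graham-Lengrand, Mahboubi and Notin~\cite{RFGMN} treat such conditions as an abstract type of \emph{constraints}. Their axioms make proof search sound, and complete for every order in which branches may be closed.

Their last section mentions a trade-off, without quantifying it: expressive constraints give short streams but costly operations, and simple constraints do the opposite. Since constraints are abstract, one may hope that a clever data-structure gives short streams and cheap operations together. This paper determines how far that is possible.

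We consider sequents without universal quantifiers, and reasoners that are \emph{efficient}: they run in polynomial time and, like unification, answer an equation with at most one constraint. We measure their \emph{rate}, the amortised factor by which each further leaf multiplies the number of alternatives. All our lower bounds assume \nocollapse. Our constructions need no complexity assumption.

Sect.~\ref{sec:calc} recalls the calculi. Sect.~\ref{sec:sys} shows that the axioms of~\cite{RFGMN} make the reasoner \emph{oblivious}, in that it splits a leaf in the same way whatever constraint it has received. It also gives weaker axioms that suffice for soundness and completeness.

Sect.~\ref{sec:finite} contains the main results, for theories of a finite structure. The least rate of an efficient oblivious reasoner on a leaf is the least number of jointly tractable relations needed to cover the solutions of that leaf. For arbitrary efficient reasoners, the infimum of the rates is the fractional version of this number. Sect.~\ref{sec:bool} shows that the gap is unbounded for the booleans: no efficient oblivious reasoner has a better worst-case rate than trying the literals one by one, yet another efficient reasoner never returns more than three constraints. Sect.~\ref{sec:inf} shows that, in the worst case, there is no such gain in pure first-order logic. The same holds in linear rational arithmetic, for reasoners that do not split single literals. We finish with related works and open questions. The longer proofs are in the appendix.

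\section{Calculi and Examples}\label{sec:calc}

Formulae are in negation-normal form and contain no universal quantifier, so there are no eigenvariables. Lower bounds for this fragment also apply to reasoners that handle more. We write $\mathbb T$ for the non-empty set of ground terms. A \emph{leaf} is a finite set of literals, read as a disjunction. A theory is given by its validity predicate $\models$ on ground leaves.

The ground calculus \LK\ derives sequents $\vdash\Gamma$, where $\Gamma$ is a multiset of formulae. A sequent is an axiom when its set of literals $\Gamma_{\sf lit}$ is valid. The rules for $\wedge$ and $\vee$ are the usual one-sided ones, and $\vdash\Gamma,\exists xF$ follows from $\vdash\Gamma,F[x:=t],\exists xF$.

A \emph{domain} $d$ is a list of distinct meta-variables, and an \emph{instantiation} is an element $\rho$ of $\mathbb T^d$. For a leaf $A$ over $d$ we put $\sem A=\{\rho\in\mathbb T^d\mid\ \models\rho(A)\}$. A \emph{variant} of $A$ is obtained by renaming its meta-variables injectively.

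Fig.~\ref{fig:calc} shows the calculus \SLK\ of~\cite{RFGMN}. Each sequent has an input and an output constraint, and $\str(\sigma,A)$ is the stream returned for the leaf $A$ on input $\sigma$. A \emph{sequentialisation} prescribes the value of $i$ at each use of the rule for conjunction.

\begin{figure}[h]
\[
\boxed{\begin{array}{c}
\dfrac{\sigma'\in\str(\sigma,\Gamma_{\sf lit})}{\sigma\to\ \vdash^d\Gamma\to\sigma'}
\qquad
\dfrac{\sigma\to\ \vdash^d\Gamma,F_i\to\sigma''\qquad\sigma''\to\ \vdash^d\Gamma,F_{1-i}\to\sigma'}{\sigma\to\ \vdash^d\Gamma,F_0\wedge F_1\to\sigma'}
\\[14pt]
\dfrac{\sigma\to\ \vdash^d\Gamma,F_0,F_1\to\sigma'}{\sigma\to\ \vdash^d\Gamma,F_0\vee F_1\to\sigma'}
\qquad
\dfrac{\sigma^\uparrow\to\ \vdash^{d;X}\Gamma,F[x:=X],\exists xF\to\sigma'}{\sigma\to\ \vdash^d\Gamma,\exists xF\to\sigma'_\downarrow}
\end{array}}
\]
\caption{The calculus \SLK\ without universal quantifiers ($X$ is fresh)}\label{fig:calc}
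\end{figure}

\begin{example}[Finite theories]
A \emph{finite theory} is validity in a structure with a finite carrier $D$, where $|D|\ge2$. The signature has one constant for each element, finitely many predicates including equality, and nothing else. Thus $\mathbb T=D$. The \emph{relation} of a leaf with $r$ meta-variables is its set of solutions in $D^r$.
\end{example}

\begin{example}[Booleans]\label{ex:bool}
The \emph{boolean theory} has $D=\{0,1\}$, with equality as its only predicate. Let
\[ E_w=\{X_1\ne Y_1,\ \dots,\ X_w\ne Y_w\}. \]
Over $\F_2$, this leaf says that the vector $\bar X+\bar Y$ is non-zero. If constraints are systems of affine equations, then $E_2$ needs two of them, so two variants of $E_2$ give four alternatives. But three are enough: for any non-zero $u,v\in\F_2^2$, one of the three non-zero linear forms $\ell$ satisfies $\ell(u)=\ell(v)=1$. This saving requires the two leaves to be split together.
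\end{example}

\section{Constraint Systems}\label{sec:sys}

\subsection{Axioms, Soundness and Completeness}

\begin{definition}[Constraint system]
A \emph{constraint system} has, for each domain $d$, a set of constraints $\sigma$ with denotations $\sem\sigma\subseteq\mathbb T^d$. It has a constraint $\top$ of empty domain, with $\sem\top\neq\emptyset$. It also has lifts $\sigma^\uparrow$ from $d$ to $d;X$, projections $\sigma_\downarrow$ from $d;X$ to $d$, and streams $\str(\sigma,A)$, such that
\[
\begin{array}{l@{\qquad}l}
\textsf{Proj}&\sem{\sigma_\downarrow}=\{\rho\mid(\rho,t)\in\sem\sigma\text{ for some }t\},\\[2pt]
\textsf{Lift}&\sem{\sigma^\uparrow}=\sem\sigma\times\mathbb T,\\[2pt]
\textsf{Cover}&\bigcup_{\sigma'\in\str(\sigma,A)}\sem{\sigma'}=\sem\sigma\cap\sem A.
\end{array}
\]
We write $\top_d$ for $\top$ lifted to $d$, and call $\sigma$ \emph{satisfiable} if $\sem\sigma\ne\emptyset$.
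\end{definition}

The arguments of~\cite{RFGMN} adapt directly to these axioms.

\begin{theorem}[Soundness and strong completeness]\label{th:sc}
If $\sigma\to\ \vdash^d\Gamma\to\sigma'$ is derivable, then $\sem{\sigma'}\subseteq\sem\sigma$, and \LK\ derives $\vdash\rho(\Gamma)$ for all $\rho\in\sem{\sigma'}$.

Conversely, let $\rho\in\sem\sigma$ and let \LK\ derive $\vdash\rho(\Gamma)$. For every sequentialisation, some derivation following it ends in $\sigma\to\ \vdash^d\Gamma\to\sigma'$ with $\rho\in\sem{\sigma'}$.
\end{theorem}

\begin{proof}
Both parts go by induction on the given derivation. Leaves are handled by \textsf{Cover}, and disjunctions are immediate.

For soundness at a conjunction, $\sem{\sigma'}\subseteq\sem{\sigma''}\subseteq\sem\sigma$, so both induction hypotheses apply to $\rho$. At an existential rule, $\rho\in\sem{\sigma'_\downarrow}$ extends to $(\rho,t)\in\sem{\sigma'}\subseteq\sem{\sigma^\uparrow}$. Hence $\rho\in\sem\sigma$, and $t$ is a witness.

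For completeness at a conjunction, apply the hypothesis to the prescribed first branch. Its output contains $\rho$, so the hypothesis applies to the second branch. At an existential rule with witness $t$, apply the hypothesis to $(\rho,t)\in\sem{\sigma^\uparrow}$ and conclude by \textsf{Proj}.\qed
\end{proof}

The axioms of~\cite{RFGMN} ask for more. There is a meet operation that denotes intersection (\textsf{Meet}). From $d$ and $A$ alone, the reasoner produces constraints $\theta$ whose denotations have union $\sem A$ (\textsf{PG}). Finally, $\str(\sigma,A)$ consists of the meets $\sigma\wedge\theta$, up to equivalence and unsatisfiable elements (\textsf{R2P} and \textsf{P2R}, for either of the two pruning predicates used there). These axioms imply \textsf{Cover}, as well as the property defined next.\footnote{Our \textsf{Proj} merges their \textsf{Proj} and \textsf{Wit}. Their \textsf{Lift} only concerns values returned by the witness builder. In a finite theory every $a\in D$ is such a value for every $\rho$, by \textsf{PG}, \textsf{Proj} and \textsf{Wit} applied to the leaf $\{X=a\}$. So the two versions agree there.}

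\begin{definition}[Oblivious system]
A system is \emph{oblivious} if, for all $\sigma$ and $A$ of domain $d$, the non-empty sets denoted in $\str(\sigma,A)$ are exactly the non-empty sets $\sem\sigma\cap\sem\theta$ with $\theta\in\str(\top_d,A)$.
\end{definition}

\subsection{Efficiency and Rates}

A \emph{script} is a finite sequence of instructions: declare a meta-variable (lift), discharge the last one (project), or close a given leaf. A \emph{run} executes a script from a given constraint, by default $\top$, choosing one element of each stream. The outputs of runs from $\top$ are the \emph{reachable} constraints. Our lower bounds only use declarations and leaves. Such scripts arise from left-to-right proof search on formulae $\exists\bar x_1(A_1\wedge\exists\bar x_2(A_2\wedge\cdots))$.

An \emph{equation} is a leaf $\{X=t\}$, where $t$ is a meta-variable or a constant. In logic without equality we use $\{q(X),\neg q(t)\}$ instead, for a fixed predicate $q$.

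\begin{definition}[Efficiency]
A system is \emph{efficient} if:
\begin{enumerate}
\item at every point of a run from $\top$, lifting, projecting, listing the next stream and testing satisfiability take time polynomial in the size of the script;
\item the stream of an equation has at most one element.
\end{enumerate}
\end{definition}

\begin{definition}[Rate]
Let $k\ge1$ be real. A system has \emph{rate} $k$ on a leaf $A$ if there is a constant $C$ with the following property. From any reachable constraint, any script made of declarations and of $n$ variants of $A$ has at most $Ck^n$ runs.
\end{definition}

Streams of length at most $k$ on all variants of $A$ give rate $k$. A lower bound on rates is therefore also a lower bound on the length of streams.

\section{The Trade-off for Finite Theories}\label{sec:finite}

In this section we fix a finite theory and real numbers $k_1,\dots,k_s\ge1$. We also fix leaves $A_1,\dots,A_s$, none a variant of another, with non-empty relations $R_1,\dots,R_s$.

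\subsection{Covering Numbers}

A \emph{Siggers operation} is a map $f\colon D^4\to D$ satisfying the identities $f(a,a,a,a)=a$ and $f(a,r,e,a)=f(r,a,r,e)$. A relation is \emph{$f$-invariant} if it is closed under coordinatewise application of $f$. Singletons and equality are $f$-invariant, and so are projections of $f$-invariant relations. We use the following form of the dichotomy theorem for constraint satisfaction.

\begin{proposition}[Dichotomy \cite{BJK,Bul,Zhu}, in the form given by \cite{Sig,KMM}]\label{prop:csp}
Let $\Lambda$ be a finite set of relations on $D$ that contains equality and all singletons $\{a\}$. If one Siggers operation leaves all of $\Lambda$ invariant, then satisfiability of conjunctions of $\Lambda$-atoms is in $\mathsf P$. Otherwise it is $\mathsf{NP}$-complete.
\end{proposition}

\begin{definition}[Covering numbers]
Let $R$ be a relation and $f$ a Siggers operation. Then $\tau_f(R)$ is the least number of $f$-invariant subsets of $R$ whose union is $R$. The number $\tau_f^*(R)$ is the least total of non-negative weights on these subsets such that, for each tuple of $R$, the subsets containing it weigh at least $1$ together. We put $\tau(R)=\min_f\tau_f(R)$ and $\tau^*(R)=\min_f\tau^*_f(R)$.
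\end{definition}

\subsection{Oblivious Systems}

\begin{theorem}[Integral covers]\label{th:int}
\begin{enumerate}
\item Suppose that some Siggers operation $f$ has $\tau_f(R_i)\le k_i$ for all $i$. Then some efficient system satisfies the axioms of~\cite{RFGMN} and has, for each $i$, streams of length at most $k_i$ on the variants of $A_i$.
\item Otherwise, no efficient oblivious system has rate $k_i$ on $A_i$ for all $i$, unless \collapse.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first part, fix optimal covers. A constraint is an existentially quantified conjunction of atoms over their members, equality and singletons. Meet is conjunction, and projection quantifies a variable, renaming it apart. An equation produces itself. Any other variant of $A_i$ produces the members of the cover of $R_i$. Every remaining leaf produces the satisfying assignments of each of its literals. Streams conjoin these to the input. The axioms are immediate, and Proposition~\ref{prop:csp} gives efficiency.

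For the second part, see Appendix~\ref{app:int}.\qed
\end{proof}

The second part would follow at once from Proposition~\ref{prop:csp} if constraints were formulae over a fixed finite set of relations. But an abstract constraint may involve every meta-variable in scope, it may differ from one variant of a leaf to the next, and no operation renames or copies it. The proof has to extract many independent and exact copies of a fixed relation from such constraints.

\subsection{Delayed Splitting}

A system that is not oblivious can keep a few leaves unsplit, and use later streams to split them together.

\begin{theorem}[Fractional covers]\label{th:frac}
\begin{enumerate}
\item Suppose that some Siggers operation $f$ has $\tau^*_f(R_i)<k_i$ for all $i$. Then some efficient system has rate $k_i$ on $A_i$ for all $i$. Whenever $k_i$ is an integer, its streams on the variants of $A_i$ have length at most $k_i$.
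\item Suppose that no Siggers operation $f$ has $\tau^*_f(R_i)\le k_i$ for all $i$. Then no efficient system has rate $k_i$ on $A_i$ for all $i$, unless \collapse.
\end{enumerate}
\end{theorem}

\begin{proof}
The second part is proved in Appendix~\ref{app:frac}. For the first, constraints are again existentially quantified formulae, now with some bookkeeping. Equations, and leaves that are variants of no $A_i$, are treated as before. Consider the variants of one $A_i$, and write $R=R_i$, $k=k_i$ and $\kappa=\tau_f^*(R)$.

Normalising the optimal weights gives a random $f$-invariant subset of $R$ that contains any given tuple with probability at least $1/\kappa$. Call a product of $B$ such subsets a \emph{box}, and draw $\lfloor k^B\rfloor$ boxes with independent factors. They miss a given point of $R^B$ with probability at most $\exp(-\lfloor k^B\rfloor/\kappa^B)$, which is below $|R|^{-B}$ for large $B$. So we can fix $B$ and a cover of $R^B$ by $\lfloor k^B\rfloor$ boxes.

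Group the variants of $A_i$, in order of arrival, into \emph{batches} of $B$. The conjunction of a batch is equivalent to the disjunction of the boxes, applied to its meta-variables. A leaf that does not complete a batch is conjoined to the input as it is, giving a stream of length one. A leaf that completes a batch gives one output per box, in which the box replaces the batch. This satisfies \textsf{Cover}. Since $n$ leaves complete at most $n/B+1$ batches, the system has rate $k$.

If $k$ is an integer, we spread the choice of the box over the next batch. Index the boxes by the words of $\{1,\dots,k\}^B$. A constraint now contains:
\begin{itemize}
\item the leaves of the current, incomplete batch;
\item for the last complete batch, the disjunction of the boxes whose index starts with the digits chosen so far;
\item one box for each earlier batch.
\end{itemize}
To close a leaf, add it to the current batch and, if a complete batch exists, branch on its next digit. When the current batch fills up, the previous one has just received its last digit. The full batch is then replaced by the disjunction of all boxes. Each step conjoins the leaf and splits at most one disjunction into $k$ parts, so \textsf{Cover} holds.

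In both versions, a reachable constraint consists of $f$-invariant atoms, together with a formula on at most $2B$ tuples of variables for each $i$. To test satisfiability, try all values for these boundedly many variables and apply Proposition~\ref{prop:csp}.\qed
\end{proof}

\begin{corollary}[Optimal rates]\label{cor}
Assume \nocollapse, and let $A$ be a leaf of a finite theory with non-empty relation $R$. The least rate of an efficient oblivious system on $A$ is $\tau(R)$. The infimum of the rates of all efficient systems on $A$ is $\tau^*(R)$.
\end{corollary}

\section{The Boolean Theory}\label{sec:bool}

\begin{theorem}[Separation]\label{th:sep}
The relation $R$ of the leaf $E_w$ has $\tau(R)=w$ and $\tau^*(R)=2-2^{1-w}$. Hence, unless \collapse, every efficient system satisfying the axioms of~\cite{RFGMN} has only rates $k\ge w$ on $E_w$. In contrast, for each $w$, some efficient system has streams of length at most $2$ on all boolean leaves with at most $w$ literals.
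\end{theorem}

\begin{proof}
The operation $f(a,b,c,e)=b+c+e$ over $\F_2$ is a Siggers operation, and affine subspaces are $f$-invariant. A boolean leaf with $w$ literals says that $v\ne0$, where the vector $v\in\F_2^w$ of truth values is an affine function of the meta-variables. The $w$ literals give an integral cover. The conditions $\ell(v)=1$, for the $2^w-1$ non-zero linear forms $\ell$, give a fractional cover with weights $2^{1-w}$. This proves both upper bounds. It also proves the last claim by Theorem~\ref{th:frac}, since up to renaming there are finitely many leaves with at most $w$ literals.

For the lower bounds, note that a Siggers operation is not a projection. By Post's classification~\cite{Post}, an idempotent boolean operation other than a projection generates conjunction, disjunction, majority or $a+b+c$. So it suffices to consider subsets $P$ of $R=\{(x,y)\mid x\neq y\}$ that are invariant under one of these four. Let $e_1,\dots,e_w$ be the unit vectors.

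\emph{Conjunction.} The set $P$ contains at most one of the $w$ points $(e_i,0)$, since two of them generate $(0,0)$. So even a fractional cover has weight at least $w$. Disjunction is dual.

\emph{Majority.} View the $w2^w$ pairs $(x,x+e_i)$ as arcs of the cube. Any three distinct arcs incident with $x$ have majority $(x,x)$. Indeed, by symmetry we may assume that two of them are $(x,x+e_i)$ and $(x,x+e_j)$ with $i\ne j$. The third then ends in $x$, or in $x+e_l$ with $l\ne i,j$. So each vertex meets at most two arcs of $P$, and $P$ contains at most $2^w$ arcs. Again a fractional cover has weight at least $w$.

\emph{The operation $a+b+c$.} The set $\{v\mid(v,0)\in P\}$ is affine and misses $0$, so it lies in a hyperplane $\ell(v)=1$. Fewer than $w$ forms vanish together on some non-zero vector, so an integral cover has at least $w$ members. A hyperplane $\ell(v)=1$ contains $2^{w-1}$ of the $2^w-1$ non-zero vectors, so a fractional cover has weight at least $2-2^{1-w}$.

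The claim on rates now follows from Corollary~\ref{cor}.\qed
\end{proof}

These systems depend on $w$. With one more constraint per stream, a single system handles all leaves.

\begin{theorem}[Three constraints suffice]\label{th:three}
The boolean theory has an efficient system in which every stream has length at most $3$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:three}.\qed
\end{proof}

\section{Unification and Linear Arithmetic}\label{sec:inf}

We turn to two infinite theories among those that motivate~\cite{RFGMN}. In pure first-order logic, the usual stream lists the most general unifiers of pairs of dual literals. In linear rational arithmetic, one can list the literals and test their conjunctions by linear programming. Neither method can be improved in the worst case, even by a system that is not oblivious.

\begin{theorem}[Optimality of the usual streams]\label{th:inf}
Assume \nocollapse. Let $w\ge2$ be an integer and $1\le k<w$.
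\begin{enumerate}
\item In pure first-order logic, with infinitely many constants and predicates of every arity, there is a leaf with exactly $w$ such unifiers on which no efficient system has rate $k$.
\item In linear rational arithmetic, there is a leaf with $w$ literals on which no efficient system has rate $k$, among the systems that answer every one-literal leaf with at most one constraint.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:inf}.\qed
\end{proof}

\section{Related Works and Further Work}

The calculi, the abstract view of constraints and the informal trade-off come from~\cite{RFGMN}. We know of no earlier bounds on the length of streams in that framework. For streams of length one and constraints over a fixed finite set of relations, the question is the one answered by Bulatov and Zhuk~\cite{Bul,Zhu}.

Covering a relation by few tractable ones, in order to reduce branching, is established practice in qualitative reasoning: see the \emph{split sets} of Renz and Nebel~\cite{RN}. For finite theories, Theorem~\ref{th:int} shows that no efficient oblivious data-structure improves on this method unless \collapse. Theorem~\ref{th:frac} measures what can be gained by dropping obliviousness.

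The constructions borrow several ideas. That covers of Cartesian powers grow like the fractional covering number goes back to McEliece and Posner~\cite{MP} and Lov\'asz~\cite{Lov}. It underlies amortisation in communication complexity~\cite{KKN,FKNN}, where equality of bit strings is the standard example. Moser and Scheder~\cite{MS} use covers by boxes to derandomise an algorithm for constraint satisfaction. Replacing a disjunction by a random parity is due to Razborov~\cite{Raz}, and Lemma~\ref{lem:explicit} follows the hash-and-split method of~\cite{NSS}. What proof search adds is that leaves arrive one at a time, and that each intermediate constraint must be exact and easy to test. Theorem~\ref{th:three} is a statement about this interface, and we do not claim a faster algorithm for satisfiability.

On the side of lower bounds, Lemma~\ref{lem:box} is the disambiguation argument of Alon, Hanneke, Holzman and Moran~\cite[Theorem~12]{AHHM}. That argument is carried out for larger alphabets in~\cite[proof of Lemma~98]{HMPSW}. Lemma~\ref{lem:heavy} is a consequence, in the spirit of the independence lemmas of Kerr and Li~\cite{KL}. We include proofs of both for completeness.

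Some cases remain open. Theorem~\ref{th:frac} does not say when the rate $\tau^*(R)$ itself is attained. We do not know whether $3$ can be replaced by $2$ in Theorem~\ref{th:three}. Our lower bounds say nothing about systems that split equations. Finally, our constructions handle universal quantifiers only by expanding them into finite conjunctions, which may enlarge a formula exponentially.

\appendix

\section{Full Proofs}

Logarithms are in base $2$. Asymptotic constants may depend on the system, on the fixed leaves and on the fixed alphabets.

\subsection{Three Lemmas on Sets of Words}

Let $\Omega$ be a finite alphabet. A \emph{box} in $\Omega^L$ is a product of $L$ subsets of $\Omega$, called its \emph{sides}. For $P\subseteq\Omega$, a set $S\subseteq\Omega^L$ \emph{$P$-shatters} a set $I$ of coordinates if its projection to $I$ contains $P^I$.

\begin{lemma}[Few boxes]\label{lem:box}
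Let $L\ge2$ and $S\subseteq\Omega^L$. Let $\mathcal P$ be a family of subsets of $\Omega$, each of size at least $2$. Suppose that, for every $P\in\mathcal P$, no set of $h$ coordinates is $P$-shattered by $S$. Then $S$ is covered by $2^{O(h\log^2L)}$ boxes, no side of which contains a member of $\mathcal P$.
\end{lemma}

\begin{proof}
Since covers can be intersected, it suffices to treat one set $P$, of size $p$. For $U\subseteq S$, let $w_i(U)$ count the subsets of $\{i,\dots,L\}$ that $U$ $P$-shatters. This count includes the empty set when $U\ne\emptyset$. With $U_a=\{y\in U\mid y_i=a\}$, we have
\[ \sum_{a\in P}w_{i+1}(U_a)\le(p-1)\,w_i(U). \]
Indeed, a set $I$ counted on the left is shattered by $U$. If it is counted $p$ times, then $I\cup\{i\}$ is shattered too, and $p\le2(p-1)$. So we can fix a letter $c=c(U,i)\in P$ with $w_{i+1}(U_c)\le(1-1/p)\,w_i(U)$.

Read a word $y\in S$ from left to right, starting with $U=S$. At coordinate $i$, if $y_i\ne c$, output the side $\Omega\setminus\{c\}$. Otherwise output the side $\{c\}$ and replace $U$ by $U_c$. The resulting box contains $y$, and none of its sides contains $P$.

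The quantity $w_i(U)$ starts at most at $L^h$ and never increases. It stays at least $1$, because $y\in U$. Hence the second case occurs at most $ph\ln L$ times. The coordinates where it occurs determine the box, so there are at most $(L+1)^{ph\ln L}$ boxes.\qed
\end{proof}

\begin{lemma}[Heavy sets]\label{lem:heavy}
Let $c>0$ and $0<\alpha\le1$. Let $\mu$ be a probability measure on $\Omega$ in which every letter has measure less than $\alpha$. For all large $N$, with $L=N^2$, every $S\subseteq\Omega^L$ with $\mu^L(S)\ge c\alpha^L$ $P$-shatters $N$ coordinates for some $P$ with $\mu(P)\ge\alpha$.
\end{lemma}

\begin{proof}
Otherwise apply Lemma~\ref{lem:box} with $h=N$ to the sets of measure at least $\alpha$. Let $\beta<\alpha$ be the largest measure of any other subset of $\Omega$. Then $c\alpha^{N^2}\le2^{O(N\log^2N)}\beta^{N^2}$, which fails for large $N$.\qed
\end{proof}

Shattering only says that a projection contains $P^I$. To apply Proposition~\ref{prop:csp} we need a projection that is exactly a power of some relation. Equations let us obtain one.

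\begin{lemma}[Exact copies]\label{lem:exact}
Let $N$ be large, $\emptyset\ne P\subseteq\Omega$, $L\ge N^{3^{|\Omega\setminus P|}}$ and $P^L\subseteq S\subseteq\Omega^L$. There is a set $Q$ with $P\subseteq Q\subseteq\Omega$, and there are conditions of the forms $y_i=a$ and $y_i=y_j$, such that the words of $S$ satisfying these conditions project onto exactly $Q^N$ on some $N$ coordinates.
\end{lemma}

\begin{proof}
We use induction on $|\Omega\setminus P|$. The case $P=\Omega$ is trivial. Otherwise put $h=N^{3^{|\Omega\setminus P|-1}}\ge N$. After a projection we may assume $L=h^3$. If $S$ $(P\cup\{b\})$-shatters $h$ coordinates for some $b\notin P$, project to them and apply the induction hypothesis.

If not, Lemma~\ref{lem:box} covers $S$ by $2^{O(h\log^2h)}$ boxes in which every side either equals $P$ or misses a letter of $P$. Treat the coordinates independently at random. With probability $1/2$, fix the coordinate to a uniform letter of $P$. Otherwise put it in one of $N$ groups, chosen uniformly.

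Say that a box \emph{survives} if all the fixed letters lie in its sides. Consider a box and a group, and the event that the box survives but the group has no coordinate with side $P$. A coordinate with side $P$ prevents this event with probability $1/(2N)$. Any other coordinate prevents it with probability at least $1/(2|P|)\ge1/(2N)$. So the event has probability at most $e^{-L/2N}\le e^{-h^2/2}$. By the union bound, for large $N$ there is an outcome in which every surviving box has a side $P$ in every group.

Impose the fixed letters of this outcome, and equality within each group. A word of $S$ satisfying these conditions lies in a surviving box, so each group takes its value in $P$. Conversely, all choices of values in $P$ occur, since $P^L\subseteq S$. In particular some box survives, so no group is empty. Take $Q=P$ and one coordinate from each group.\qed
\end{proof}

\subsection{From Constraints to Circuits}

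Consider a finite theory and relations $\emptyset\ne Q\subseteq\Omega\subseteq D^r$. A constraint $\sigma$ \emph{exposes $N$ copies of $Q$ in $\Omega$} if there are $N$ disjoint $r$-tuples of meta-variables on which the projection $S$ of $\sem\sigma$ satisfies $Q^N\subseteq S\subseteq\Omega^N$.

\begin{lemma}[Hardness]\label{lem:hard}
Fix an efficient system and a relation $\Omega$. Suppose that, for all large $N$, a run on a script of size $N^{O(1)}$ has an output that exposes $N$ copies of some $Q_N$ in $\Omega$. Suppose also that no relation between $Q_N$ and $\Omega$ is invariant under a Siggers operation. Then \collapse.
\end{lemma}

\begin{proof}
By \textsf{Cover} and efficiency, closing an equation intersects the current denotation with that equation. If the stream is empty, the intersection is empty.

Given a large $n$, take the run for $N=n^{3^{|\Omega|}}$ and continue it with the equations given by Lemma~\ref{lem:exact}. Then $n$ tuples range over exactly $Q^n$, for some $Q$ between $Q_N$ and $\Omega$. The script, the choices made in its streams, these tuples and $Q$ form advice of size $n^{O(1)}$.

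Take a conjunction of equalities, singleton atoms and at most $n$ atoms of $Q$. Replay the run and declare the variables of the conjunction. Close its equalities and singleton atoms as equations, and equate the arguments of its $j$-th $Q$-atom with the $j$-th tuple. We reach a satisfiable constraint if and only if the conjunction is satisfiable. All this takes polynomial time.

By Proposition~\ref{prop:csp}, the problem just solved is $\mathsf{NP}$-complete for each $Q$ that can arise. There are finitely many such $Q$, so one polynomial bounds all the corresponding reductions from SAT. Hence SAT is in $\mathsf{P/poly}$.\qed
\end{proof}

\subsection{Proof of the Lower Bound in Theorem~\ref{th:int}}\label{app:int}

Take an efficient oblivious system with the given rates. Let $\Omega=R_1\times\dots\times R_s$. The hypothesis implies $|\Omega|\ge2$. We first find many leaves on which the system behaves as if it used fixed covers.

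\paragraph{Tables.}
Let $N$ be large, $L=N^2$ and $G=sL$. Consider $G$ consecutive groups of $G^3$ positions each. Each position $t$ in group $g$ carries a variant $A^{(t)}$ of $A_i$, where $i\equiv g\pmod s$, on a fresh tuple $\bar Y_t$. Write $R^{(t)}$ for its relation and $d_t$ for the domain $\bar Y_1,\dots,\bar Y_t$. Let $S_{t,1},S_{t,2},\dots$ be the sets denoted in $\str(\top_{d_t},A^{(t)})$. By efficiency there are $G^{O(1)}$ of them.

Choose the values $y_t\in R^{(t)}$ uniformly and independently. By \textsf{Cover}, the sections
\[ P_j=\{b\mid(y_{<t},b)\in S_{t,j}\} \]
have union $R^{(t)}$. Select an inclusion-minimal subcover by a fixed rule, and let the \emph{table} $\varphi_t$ be the list of its pairs $(j,P_j)$. The table is a function of $y_{<t}$. It has at most $|R^{(t)}|$ entries, so its entropy is $O(\log G)$.

\paragraph{Choosing positions.}
We choose one position $t_g$ in each group, from the last group to the first. Suppose that $Z_g=(\varphi_{t_{g+1}},\dots,\varphi_{t_G})$ has been defined. By the chain rule for mutual information,
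\[ \sum_{t\text{ in group }g}I(y_t;Z_g\mid y_{<t})\le H(Z_g)=O(G\log G). \]
The sum has $G^3$ terms, so for large $G$ we can choose $t_g$ with a term at most $1/G$.

Let $\Phi=(\varphi_{t_1},\dots,\varphi_{t_G})$, and view $u=(y_{t_1},\dots,y_{t_G})$ as a word of $\Omega^L$. Both $\Phi$ and $y_{t_1},\dots,y_{t_{g-1}}$ are functions of $(y_{<t_g},Z_g)$. Therefore
\[ H(u\mid\Phi)\ \ge\ \sum_{g=1}^G H(y_{t_g}\mid y_{<t_g},Z_g)\ \ge\ L\log|\Omega|-1. \]
Hence some value $\Phi^*$ of $\Phi$ is compatible with at least half of all words $u$.

By Lemma~\ref{lem:heavy}, with $\mu$ uniform, $\alpha=1$ and $c=1/2$, these words $\Omega$-shatter $N$ coordinates. Each coordinate consists of $s$ positions, at which $\Phi^*$ gives covers of $R_1,\dots,R_s$. There are boundedly many tuples of covers. So for any large $n$, taking $N$ to be a suitable constant multiple of $n$, we can retain $n$ shattered coordinates that carry the same covers $\mathcal C_1,\dots,\mathcal C_s$.

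\paragraph{Runs.}
Consider the script that declares all the $\bar Y_t$ in order, and closes $A^{(t)}$ just after declaring $\bar Y_t$ when $t$ is a retained position. Choose an entry $(j_t,P_t)$ of $\Phi^*$ at each retained position.

For any $b\in\prod_tP_t$, shattering gives a full sequence $y$ with $\Phi(y)=\Phi^*$ and with values $b$ at the retained positions. By the definition of tables, $y_{\le t}\in S_{t,j_t}$ at each of them. So the intersection of the sets $S_{t,j_t}$, lifted to the full domain, is non-empty. By obliviousness it is denoted by the output of a run. Its projection to the retained positions lies between $\prod_tP_t$ and $\prod_tR^{(t)}$.

Different choices of entries give different outputs. Indeed, by minimality we can take each $b_t$ outside all the other members of its cover, and then $y$ belongs to no other such intersection. The same argument applies to the script that closes only the $n$ retained variants of one $A_i$. Thus $|\mathcal C_i|^n\le Ck_i^n$. Since $|\mathcal C_i|$ is an integer, $|\mathcal C_i|\le k_i$ for all large $n$.

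\paragraph{Conclusion.}
Let $K=\max_i|R_i|$, and form $\lfloor n/K\rfloor$ blocks of $K$ retained coordinates. Choose the same sets $P_t$ in every block, in such a way that every member of every $\mathcal C_i$ is used. The output exposes $\lfloor n/K\rfloor$ copies of their product $Q$ in $\Omega^K$, and the script has size $n^{O(1)}$.

Suppose that a relation between $Q$ and $\Omega^K$ were invariant under a Siggers operation $f$. Its projections would enlarge each member of $\mathcal C_i$ to an $f$-invariant subset of $R_i$. Then $\tau_f(R_i)\le|\mathcal C_i|\le k_i$ for all $i$, contrary to the hypothesis. So Lemma~\ref{lem:hard} applies.\qed

\subsection{Proof of the Lower Bound in Theorem~\ref{th:frac}}\label{app:frac}

Take an efficient system with the given rates. List all Siggers operations on $D$ as $f_1,\dots,f_m$. For each $f_t$, choose one of the given leaves whose relation $R'_t$ and rate $k'_t$ satisfy $\tau^*_{f_t}(R'_t)>k'_t$. By linear programming duality, there is a probability measure $\mu_t$ on $R'_t$ such that
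\begin{equation}\label{eq:dual}
\mu_t(P)<1/k'_t\quad\text{for every $f_t$-invariant $P\subseteq R'_t$.}
\end{equation}
This holds in particular for singletons.

We exclude the operations one at a time, using enough copies at each stage that later stages cannot undo it. Let $\Omega_t=R'_1\times\dots\times R'_t$, with projections $\pi_j$ to its factors. We prove the following by induction on $t$.

\begin{quote}
For all large $N$, a run on a script of size $N^{O(1)}$ exposes $N$ copies of some $Q$ in $\Omega_t$, where $\mu_j(\pi_jQ)\ge1/k'_j$ for all $j\le t$.
\end{quote}

For $t=0$ take the empty run, with $Q$ consisting of the empty tuple. For the step from $t$ to $t+1$, write $R,k,\mu$ for $R'_{t+1},k'_{t+1},\mu_{t+1}$. Fix $M\ge1$ with $(1-1/|\Omega_t|)^M<1/k$, and let $L=N^2$.

Take a run exposing $ML$ copies of a suitable $Q$. Continue its script with $L$ variants of the leaf of $R$, on fresh disjoint tuples. Form $L$ blocks, each of $M$ old tuples and one new tuple. The continuation has at most $Ck^L$ outputs. By \textsf{Lift} and \textsf{Cover}, their projections to the blocks cover $(Q^M\times R)^L$.

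Give $Q^M\times R$ the product of the uniform measure and $\mu$. The projection of some output meets $(Q^M\times R)^L$ in a set of measure at least $k^{-L}/C$. By Lemma~\ref{lem:heavy}, this set $P$-shatters $N$ blocks, for some $P\subseteq Q^M\times R$ of measure at least $1/k$. The threshold on $N$ is uniform, as there are finitely many possible $Q$.

One of the $M$ projections of $P$ to $Q$ is onto, since otherwise $P$ would have measure at most $(1-1/|Q|)^M<1/k$. Let $Q'$ be the projection of $P$ to that factor and to $R$. The output exposes $N$ copies of $Q'$ in $\Omega_{t+1}$. We have $\pi_jQ'=\pi_jQ$ for $j\le t$, and $\mu(\pi_{t+1}Q')\ge1/k$. The script still has polynomial size, which completes the induction.

Take $t=m$. If a relation between $Q$ and $\Omega_m$ were $f_j$-invariant, its $j$-th projection would contradict~\eqref{eq:dual}. So Lemma~\ref{lem:hard} applies.\qed

\subsection{Proof of Theorem~\ref{th:three}}\label{app:three}

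A \emph{$(W,B)$-family} is a set of $B$-tuples of linear forms on $\F_2^W$ with the following property. For all non-zero vectors $v_1,\dots,v_B$, some tuple $(\ell_1,\dots,\ell_B)$ of the family has $\ell_i(v_i)=1$ for all $i$.

\begin{lemma}[Explicit families]\label{lem:explicit}
Let $B_e=4^e$ and $W_e=2^{B_e/4}$. There is an $e_0$ such that, for $e\ge e_0$, a $(W_e,B_e)$-family of size at most $3^{B_e}$ can be computed in time $2^{O(B_e)}$.
\end{lemma}

\begin{proof}
We combine three constructions.

\emph{Greedy choice.} A random tuple of forms works for given vectors with probability $2^{-B}$, and there are fewer than $2^{WB}$ tuples of non-zero vectors. So the greedy algorithm finds a $(W,B)$-family of size at most $WB2^B$, in time $2^{O(WB)}$.

\emph{Products.} The $b$-th Cartesian power of a $(W,B)$-family is a $(W,bB)$-family.

\emph{Hashing.} Let $q\ge WB$ be a power of $2$. Read $v_1,\dots,v_B$ as non-zero polynomials over $\F_2$ of degree less than $W$. Their product has degree less than $q$, so some $\theta\in\F_q$ is a root of none of them. Evaluation at $\theta$ is a linear map to $\F_q\cong\F_2^{\log q}$. Composing a $(\log q,B)$-family with each of the $q$ evaluation maps thus gives a $(W,B)$-family at most $q$ times larger.

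Now write $B=B_e$, $W=W_e$ and $b=2^e$. Greedy choice gives a $(3e,b)$-family. Hashing with $q=b^3$ turns it into a $(B,b)$-family, whose $b$-th power is a $(B,B)$-family. Since $\log(WB)\le B$, restricting the forms and hashing with $q=WB$ gives a $(W,B)$-family. Its size is at most
\[ WB\,(3e\,b^4\,2^b)^b=2^{5B/4+o(B)}, \]
which is at most $3^B$ for large $e$. Each step takes time $2^{O(B)}$.\qed
\end{proof}

We now define the system. The empty leaf has an empty stream. A one-literal leaf is an affine equation over $\F_2$, and is conjoined to the input. A leaf with $w\ge2$ literals is put in \emph{class} $e$, for the least $e\ge e_0$ with $w\le W_e$. Padding its vector of truth values with zeros, we write it as $v\ne0$, where $v\in\F_2^{W_e}$ is affine in the meta-variables.

By Lemma~\ref{lem:explicit}, a conjunction of $B_e$ leaves of class $e$ is equivalent to a disjunction of $3^{B_e}$ affine systems $\bigwedge_i\ell_i(v_i)=1$, with repetitions allowed. In each class separately, apply the digit-by-digit scheme from the proof of Theorem~\ref{th:frac}, with $k=3$, batches of size $B_e$, and these systems as boxes. The axioms hold as before, and streams have length at most $3$.

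It remains to check the running time, on a script of size $m$. If a class $e>e_0$ occurs, then $m>W_{e-1}$, so $B_e<16\log m$. Since the $B_e$ grow geometrically, their sum $\Sigma$ over all classes that occur is $O(\log m)$. So the families, the constraints and the streams can be computed in polynomial time.

A reachable constraint is a conjunction of affine equations, of at most one disjunction per class, and of at most $\Sigma$ unsplit leaves. Expanding the disjunctions gives at most $3^\Sigma$ cases. In each case we must decide whether an affine space has a point outside at most $\Sigma$ affine subspaces, namely those that falsify the unsplit leaves. Inclusion--exclusion counts these points with at most $2^\Sigma$ Gaussian eliminations. The total time is $6^\Sigma m^{O(1)}=m^{O(1)}$.\qed

\subsection{Proof of Theorem~\ref{th:inf}}\label{app:inf}

Both parts start in the same way. Suppose that an efficient system has rate $k$ on a leaf $A$. Let $R$ be a finite set of solutions of $A$ with $|R|>k$. Close $L=N^2$ variants of $A$ on disjoint tuples. The at most $Ck^L$ outputs cover $R^L$. By Lemma~\ref{lem:heavy}, for large $N$ there are an output $\sigma$ and a set $P\subseteq R$ with $|P|\ge|R|/k$, such that the projection of $\sem\sigma$ to some $N$ tuples contains $P^N$. Also, every instantiation in $\sem\sigma$ solves $A$ on each tuple. As in Lemma~\ref{lem:hard}, we use this run, these tuples and $P$ as advice.

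\paragraph{Pure first-order logic.}
Let $\delta=(w/k-1)/(w-1)>0$, and choose $M$ with $(1-w^{-w})^{M/2}<\delta$. Take constants $c_1,\dots,c_w$, a meta-variable $U$ and disjoint $M$-tuples $\bar Z_0,\dots,\bar Z_w$. Let
\[ A=\{p(U,\bar Z_0),\ \neg p(c_1,\bar Z_1),\ \dots,\ \neg p(c_w,\bar Z_w)\}. \]
This leaf has $w$ unifiers, and the $l$-th one says that $U=c_l$ and $\bar Z_0=\bar Z_l$. Let $R_l$ be the set of instances of this unifier with values in $D=\{c_1,\dots,c_w\}$, and let $R$ be the union of the $R_l$. Each $R_l$ is a copy of $(D^w)^M$, whose $m$-th \emph{column} is $(Z_{1,m},\dots,Z_{w,m})$.

The densities of $P$ in the sets $R_l$ add up to at least $w/k$, and each is at most $1$. So two of them, say in $R_i$ and $R_j$, are at least $\delta$. By the choice of $M$, each of $P\cap R_i$ and $P\cap R_j$ projects onto $D^w$ in more than half of the columns. Fix a column $m$ where both do, and write $Z_l$ for $Z_{l,m}$.

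Each of the $N$ tuples now acts as a multiplexer. In every instantiation of $\sem\sigma$, there is an $l$ with $U=c_l$ and $Z_0=Z_l$. Conversely, all values $U\in\{c_i,c_j\}$ and $Z_1,\dots,Z_w\in D$ occur, independently in the $N$ tuples.

Read $c_i$ as true and $c_j$ as false. We encode a circuit of if-then-else gates by equations, using one tuple per input or gate, with $Z_0$ as its value. For an input, impose $Z_i=c_i$, and $Z_l=c_j$ for all other $l\ge1$. Then $Z_0$ is a truth value, and both values are possible. For a gate, equate $U$, $Z_i$ and $Z_j$ with its three arguments, which are earlier values or truth constants. Finally equate the value of the output gate with $c_i$.

By induction along the circuit, every instantiation satisfying these equations describes a correct evaluation. Every accepting evaluation is realised, by the independence above. So we reach a satisfiable constraint if and only if the circuit is satisfiable, which gives \collapse.

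\paragraph{Linear rational arithmetic.}
Let $A=\{X=2^1,\dots,X=2^w\}$, and let $R$ consist of these $w$ numerals. Since $|P|\ge w/k>1$, the set $P$ contains two values $a<b$.

Represent a propositional variable and its negation by two of the $N$ meta-variables, $X$ and $X'$, and close the literal $X+X'=a+b$. Both values are powers of $2$, so this forces $\{X,X'\}=\{a,b\}$. Both orders are possible, independently for each pair. Read $b$ as true. A clause of three propositional literals becomes a single literal $X_1+X_2+X_3>3a$. Each of these leaves has at most one output, so we decide 3-SAT in polynomial time with polynomial advice. Again \collapse.\qed

\end{document}
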